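# Undecidability in quantum hypothesis testing against two alternative states

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an i.i.d. quantum state is tested against several i.i.d. alternatives, the smallest of the relative entropies bounds the Type II error exponent. The bound is not always attained, and Qi, Wang, and Wilde asked for the general condition under which it is. We prove that no such condition can be checked by an algorithm, already for two alternatives. There are two fixed full-rank states of 23 qubits, with complex rational entries, for which it is undecidable whether a given rational pure state attains the bound. For these alternatives the optimal exponent is not definable in any o-minimal structure, which excludes finite-letter formulas built from entropies and finite-dimensional optimizations. We also prove that it is undecidable whether a two-sender classical-quantum multiple-access channel, with a given product input distribution, admits one test that attains its three mutual informations as Type II exponents. These results concern exact attainment, not numerical approximation.

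## 1 Introduction

The quantum Stein's lemma [HP91, ON00] says that $D(\rho\|\sigma)$ is the optimal Type II error exponent for testing $\rho^{\otimes n}$ against $\sigma^{\otimes n}$. Many coding theorems for a single sender reduce to it. A receiver in a network has several kinds of error to avoid, and so needs one test that rejects several alternatives $\sigma_1^{\otimes n},\dots,\sigma_r^{\otimes n}$. Classically, intersecting the individual acceptance regions attains the exponent $\min_i D(\rho\|\sigma_i)$. Noncommuting tests cannot be intersected in this way.

Qi, Wang, and Wilde [QWW18] used position-based coding to reduce simultaneous decoding for quantum multiple-access channels to this testing problem. They asked for the most general $\rho$ and alternatives for which $\min_i D(\rho\|\sigma_i)$ is attained [QWW18, Question 19], and they proved attainment for commuting alternatives. A related question appears in [BHOS15].

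Simultaneous decoding was later established by Sen [Sen21], whose method perturbs the states being tested (see also [Wil26]). For the testing problem itself, Berta, Brandão, and Hirche [BBH21] gave a regularized formula and showed that the regularization is needed in general. Lami [Lam25] extended their formula. Mosonyi, Szilágyi, and Weiner [MSW22] showed that attainment can fail with two alternatives, and they found further classes for which it holds. Collins [Col26] recently disproved the related conjecture on simultaneous typicality of marginals.

Two results suggested that a usable criterion might nevertheless exist. For arbitrarily varying alternatives drawn from a convex set, Beigi, Rubboli, and Tomamichel [BRT25] found a single-copy condition that determines whether regularization is needed. Frenkel, Mosonyi, Vrana, and Weiner [FMVW25] described, by geometric means, the operators whose tensor powers are dominated in every test by those of two given operators. They asked for a verifiable description for larger sets.

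In the present paper, we show that the question of [QWW18] has no effective answer. We construct two full-rank states on 23 qubits and a computable family of pure states, each with relative entropy exactly 23 bits to both of them. It is undecidable which members of the family attain the exponent 23 (Theorem 4). Two is the smallest possible number of alternatives for such a result, by Stein's lemma.

The construction also rules out finite-letter formulas for the exponent, in a sense made precise in Corollary 9. The same applies to the problem of [FMVW25] for three operators. Finally, undecidability persists for the particular alternatives that arise from a two-sender multiple-access channel (Theorem 10), the case that motivated the question.

The proof associates plurisubharmonic functions with tests. They show that if a test exists for one pure state, then tests exist along certain unitary orbits of that state. We arrange these orbits to carry out multiplication in Mihailova's subgroup of a product of free groups [Mih58], so that membership in the subgroup leads to a state for which no test exists. Most of the work lies in proving that there is no other obstruction. The barrier used for this builds on the classical use of the squared distance to a totally real manifold [HW68]. Free matrix groups were used earlier to prove undecidability for quantum automata [BJKP05].

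Section 2 collects definitions and tools. Section 3 constructs the states and proves the main theorem. Section 4 treats multiple-access channels, and Section 5 lists open questions. The appendix converts plurisubharmonic functions into tests.

## 2 Preliminaries

**Tests and the Stein exponent.** All spaces are finite-dimensional, and entropies are in bits. A *test* is an operator $0\le T\le I$. The *Stein exponent* $S(\rho\|\sigma_1,\sigma_2)$ is the supremum of the numbers $r$ for which there are tests $T_n$ with
$$
\operatorname{Tr}\{T_n\rho^{\otimes n}\}\to1,\qquad \max_i\operatorname{Tr}\{T_n\sigma_i^{\otimes n}\}\le2^{-nr}\quad\text{for all large }n .
$$
Stein's lemma gives $S(\rho\|\sigma_1,\sigma_2)\le\min_iD(\rho\|\sigma_i)$. For two alternatives, the statement in [QWW18, Question 19] is that equality holds.

**Plurisubharmonic functions.** We abbreviate "plurisubharmonic" to psh and refer to [Kli91] for basic properties. A function $u$ on $\mathbb C^d$ is *log-homogeneous* if $u(\lambda x)=\ln|\lambda|+u(x)$. We call such a function *continuous* if it is finite and continuous away from the origin.

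**Lemma 1** (Siciak; see [Kli91, Theorem 5.1.6]). *Let $u$ be psh, log-homogeneous, and continuous. For every $x\ne0$ and $\gamma>0$, there is a homogeneous polynomial $f$, of some degree $m\ge1$, with $|f|\le e^{mu}$ everywhere and $|f(x)|\ge e^{m(u(x)-\gamma)}$.*

Let $K_1,K_2$ be Hermitian operators on $\mathbb C^d$, and set $B_i=e^{-K_i}$. A log-homogeneous psh function is *admissible* if
$$
u(x)\le\min\big\{\ln\|x\|,\ \ln\|e^{K_1/2}x\|,\ \ln\|e^{K_2/2}x\|\big\}\qquad\text{for all }x. \tag{2.1}
$$
The function $\ln\|x\|-C$ is admissible for large $C$. Because the right side of (2.1) is continuous, the upper semicontinuous regularization of the supremum of all admissible functions is again admissible. Hence there is a largest admissible function $u_*$. Its *contact set*
$$
\Gamma=\{x:\|x\|=1,\ u_*(x)=0\}
$$
is closed, by upper semicontinuity.

For every $n$ and every $T\ge0$ on $n$ copies,
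$$
\langle x^{\otimes n}|T|x^{\otimes n}\rangle\le e^{2nu_*(x)}\max\big\{\|T\|,\ \operatorname{Tr}\{TB_1^{\otimes n}\},\ \operatorname{Tr}\{TB_2^{\otimes n}\}\big\}. \tag{2.2}
$$
To see this, let $T\neq0$ and call the maximum $m$. The function $\frac1{2n}\ln(\langle x^{\otimes n}|T|x^{\otimes n}\rangle/m)$ is psh and log-homogeneous. It satisfies (2.1) because $|x\rangle\langle x|\le\|B_i^{-1/2}x\|^2B_i$, and so it is at most $u_*$.

The next proposition goes in the opposite direction. Its proof is in the appendix.

**Proposition 2.** *Suppose that a continuous admissible function vanishes at a unit vector $x$. Then for every $\delta>0$ there are tests $T_n$ such that $\langle x^{\otimes n}|T_n|x^{\otimes n}\rangle\to1$, $\sup_n\operatorname{Tr}\{T_n\}<\infty$, and $\operatorname{Tr}\{T_nB_i^{\otimes n}\}\le2^{n\delta}$ for $i=1,2$ and all large $n$.*

**A subgroup with undecidable membership.** Let $e(\theta)=(\cos\theta,\sin\theta)$. This identifies $\mathbb T=\mathbb R/\pi\mathbb Z$ with the real projective line. Let $F$ be the group generated by
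$$
s_1=\begin{pmatrix}1&0\\4&1\end{pmatrix},\qquad s_2=\begin{pmatrix}1&4\\0&1\end{pmatrix}.
$$
On the slope $t=\tan\theta$, these act by $t\mapsto t+4$ and $1/t\mapsto1/t+4$. Nonzero powers of $s_1$ send $\{|t|<2\}$ into $\{|t|>2\}$. Nonzero powers of $s_2$ send $\{|t|>1/2\}$ into $\{|t|<1/2\}$. Thus every nontrivial reduced word moves the slope $1$ out of $(1/2,2)$, and $F$ is free.

The group $F\times F$ acts on $\mathbb T^2$ by real-analytic diffeomorphisms. Put $a_*=(\pi/4,\pi/4)$, and let $O\subset\mathbb T^2$ be the set where both slopes lie in $(1/2,2)$. Then
$$
ga_*\in O\iff g=1\qquad(g\in F\times F). \tag{2.3}
$$

**Lemma 3** ([Mih58], with [Bor69, HNN49]). *There is a normal subgroup $N$ of $F$ with undecidable membership problem such that*
$$
H=\{(w,w')\in F\times F:\ w^{-1}w'\in N\}
$$
*is generated by 14 elements $h_1,\dots,h_{14}$. In particular, membership in $H$ is undecidable.*

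Borisov's group with unsolvable word problem has 12 relators [Bor69], and it embeds in a two-generator group $F/N$ with 12 relators $r_j$ [HNN49]. Mihailova's generators for $H$ are $(s_1,s_1)$, $(s_2,s_2)$, and the pairs $(1,r_j)$. The number 14 affects only the number of qubits below. We also write $h_0=1$.

## 3 Testing a pure state against two alternatives

**Theorem 4.** *There are full-rank states $\sigma_1,\sigma_2$ on 23 qubits, with entries in $\mathbb Q(\mathrm i)$, and a computable map $g\mapsto\psi_g$ from $F\times F$ to pure states with rational entries, such that*
$$
D(\psi_g\|\sigma_1)=D(\psi_g\|\sigma_2)=23
$$
*and the following hold.*

*(a) If $g\notin H$, then $S(\psi_g\|\sigma_1,\sigma_2)=23$.*

*(b) If $g\in H$, there is $\tau=\tau(g)>0$ such that, for every $n$ and every test $T$,*
$$
\max_i\operatorname{Tr}\{T\sigma_i^{\otimes n}\}\le2^{-n(23-\tau)}\quad\Longrightarrow\quad\operatorname{Tr}\{T\psi_g^{\otimes n}\}\le2^{-n\tau}.
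$$

*Consequently, no algorithm decides whether a given pure state $\psi$ with rational entries satisfies $S(\psi\|\sigma_1,\sigma_2)=\min_iD(\psi\|\sigma_i)$.*

Part (b) shows that the conclusion is unchanged if any fixed Type I error in $(0,1)$ is allowed.

### 3.1 Construction of the operators

We work on 22 qubits, with $d=2^{22}$. The last qubit will be added for normalization.

**Product vectors.** For angles $a,b\in\mathbb T^2$ and $c,\varphi\in\mathbb T$, define real unit vectors, up to sign, by
$$
\xi(a,b,c)=e(a_1)\otimes e(a_2)\otimes e(b_1)\otimes e(b_2)\otimes e(c)^{\otimes16},\qquad
\Phi(\varphi,a,b,c)=e(\varphi)^{\otimes2}\otimes\xi(a,b,c).
$$
The vectors $\pm\Phi$ form a compact real-analytic submanifold $M\subset\mathbb R^d$, on which the six angles are local coordinates. The registers $a$ and $b$ hold data, $c$ selects a generator of $H$, and $\varphi$ selects which data register is held fixed.

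**Transitions.** Put $c_j=\arctan j$ for $0\le j\le15$. Let $Y\subset\mathbb T^5$ be the disjoint union of the sets
$$
Y_j=\{(a,h_ja,c_j):a\in\mathbb T^2\}\quad(0\le j\le14),\qquad Y_{15}=\{(a_*,a_*,c_{15})\}.
$$
Let $\Pi$ and $\Pi'$ be the projectors onto the spans of $\xi(Y)$ and $\xi(Y\setminus Y_{15})$, and put $\Pi_*=\Pi-\Pi'$. These projectors are rational, because $\xi$ is proportional to a rational vector on a dense subset of each $Y_j$.

**Lemma 5.** *The function $G=(I-\Pi)\xi$ vanishes exactly on $Y$. Near any point of $Y_j$, each of the following functions is a linear combination of the components of $G$ with real-analytic coefficients:*

- *for $j\le14$, the function $c-c_j$ and the components of $b-h_ja$;*
- *for $j=15$, the function $c-c_{15}$ and the components of $a-a_*$ and $b-a_*$.*

*Moreover, $\Pi_*\xi(a_*,a_*,c_{15})\ne0$.*

**Proof.** A form of degree 16 in $e(c)$, multiplied by a multilinear form in $e(a_1),e(a_2),e(b_1),e(b_2)$, is a linear functional of $\xi$. If it vanishes on $Y$, it is a linear functional of $G$. One such function is $\prod_{k=0}^{15}\sin(c-c_k)$.

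For the others, set $w_j(c)=\cos(c-c_j)\prod_{k\ne j}\sin(c-c_k)$ and write $h_j=(h_j^{1},h_j^{2})$. For $l=1,2$, take
$$
w_j(c)\det\big(h_j^{l}e(a_l),e(b_l)\big)\quad(j\le14),\qquad w_{15}(c)\sin(a_l-\tfrac\pi4),\qquad w_{15}(c)\sin(b_l-\tfrac\pi4),
$$
each multiplied by arbitrary linear forms in the remaining data qubits. The common zero set of all these functions is $Y$. Locally, each function in the statement is one of them times a nonvanishing analytic factor.

Finally, $w_{15}(c)$ times a suitable multilinear form vanishes on $Y\setminus Y_{15}$ but not on $Y_{15}$. This gives the last assertion. ∎

Let $P_1=(|00\rangle\langle00|+|11\rangle\langle11|)\otimes I$ and $P_2=I\otimes\Pi$, and write $\Pi_*$ also for $I\otimes\Pi_*$. The sets $\Sigma_i=\{x\in M:P_ix=x\}$ are
$$
\Sigma_1=\{\varphi\in\{0,\pi/2\}\},\qquad\Sigma_2=\{(a,b,c)\in Y\}.
$$
We have $\|(I-P_1)\Phi\|=|\sin2\varphi|/\sqrt2$. This identity, Lemma 5, and compactness give
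$$
\operatorname{dist}(x,\Sigma_i)\le C\|(I-P_i)x\|\qquad(x\in M). \tag{3.1}
$$

**The two operators.** Let $J$ be the real antisymmetric $2\times2$ matrix with $e^{tJ}e(\theta)=e(\theta+t)$. For each of the six angles $\theta$, let $J_\theta$ be the sum of $J$ over the qubits carrying that angle. Given $\epsilon_0,\epsilon_1,\epsilon_2>0$, set
$$
\begin{aligned}
A_1&=\epsilon_0J_c+|00\rangle\langle00|\otimes(\epsilon_1J_{b_1}+\epsilon_2J_{b_2})+|11\rangle\langle11|\otimes(\epsilon_1J_{a_1}+\epsilon_2J_{a_2}),\\
A_2&=\epsilon_0J_\varphi ,
\end{aligned}
$$
and
$$
K_1=\mathrm iA_1+(\ln2)(I-P_1),\qquad K_2=\mathrm iA_2+(\ln2)(I-P_2)-\epsilon_0\Pi_* . \tag{3.2}
$$
The summands of each $K_i$ are Hermitian and commute with one another.

The flow $e^{tA_i}$ preserves $\Sigma_i$. On $\Sigma_1$, it fixes $a$ and translates $(b,c)$ when $\varphi=0$, and it fixes $b$ and translates $(a,c)$ when $\varphi=\pi/2$. On $\Sigma_2$, it translates only $\varphi$.

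We take $\epsilon_k=\ln\frac{m_k}{m_k-1}$ for primes $m_0<m_1<m_2$, which will be chosen large. These three numbers are linearly independent over $\mathbb Q$, as one sees from the largest prime occurring in a supposed relation. Since $e^{-\mathrm i\epsilon J}=\cosh\epsilon-\mathrm iJ\sinh\epsilon$, the operators $B_i=e^{-K_i}$ have entries in $\mathbb Q(\mathrm i)$.

**The null vectors.** For $g\in F\times F$, put
$$
x_g=\Phi(0,ga_*,ga_*,c_0).
$$
The matrix $|x_g\rangle\langle x_g|$ is rational and computable from $g$. The vector $x_g$ is real, lies in $\Sigma_1\cap\Sigma_2$, and satisfies $\Pi_*x_g=0$. Hence
$$
\langle x_g|K_1|x_g\rangle=\langle x_g|K_2|x_g\rangle=0. \tag{3.3}
$$

### 3.2 Converse for elements of the subgroup

**Lemma 6.** *Let $x\in\Gamma$ and $K\in\{K_1,K_2\}$. Then $\langle x|K|x\rangle\ge0$. If equality holds, then $e^{-\mathrm itK}x\in\Gamma$ for every real $t$.*

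**Proof.** The function $f(w)=u_*(e^{-wK}x)$ is subharmonic on $\mathbb C$, with $f(0)=0$. By (2.1), it is bounded above on the strip $0\le\operatorname{Re}w\le1/2$ and nonpositive on both boundary lines. Therefore $f\le0$ on the strip.

Near $0$, (2.1) also gives $f(w)\le-\operatorname{Re}w\,\langle x|K|x\rangle+O(|w|^2)$. We use this bound on the left half of a circle of radius $r$ in the submean inequality:
$$
0\le\frac1{2\pi}\int_{-\pi/2}^{\pi/2}f(re^{\mathrm i\theta})\,d\theta+\frac r\pi\langle x|K|x\rangle+O(r^2). \tag{3.4}
$$
The integral is nonpositive, so $\langle x|K|x\rangle\ge0$.

Now suppose that $\langle x|K|x\rangle=0$ and that $f(\mathrm it)<0$ for some $t$. Upper semicontinuity and the maximum principle give $f<0$ throughout the open strip. On the half-disc $\{|w|<1/4,\ \operatorname{Re}w>0\}$, the function $f$ is then at most a negative multiple of the harmonic measure of a closed arc in the open semicircle. By Hopf's lemma, that harmonic measure is at least a positive multiple of $\operatorname{Re}w$ near $0$. The integral in (3.4) is therefore at most $-r/C$ for small $r$, which is a contradiction. ∎

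**Proposition 7.** *If $g\in H$, then $u_*(x_g)<0$.*

**Proof.** Suppose that $x\in\Sigma_1$. Then $\langle x|K_1|x\rangle=0$ and $e^{-\mathrm itK_1}x=e^{tA_1}x$. The same holds with index 2 at points of $\Sigma_2$ over $Y\setminus Y_{15}$. Lemma 6, Kronecker's density theorem, and the closedness of $\Gamma$ show that the following moves preserve membership in $\Gamma$:

1. At $\varphi=0$, change $(b,c)$ arbitrarily.
2. At $\varphi=\pi/2$, change $(a,c)$ arbitrarily.
3. If $(a,b,c)\in Y_j$ with $j\le14$, change $\varphi$ arbitrarily.

For $j,k\le14$, these moves allow the sequence
$$
(0,a,h_ja,c_j)\to(\tfrac\pi2,a,h_ja,c_j)\to(\tfrac\pi2,h_k^{-1}h_ja,h_ja,c_k)\to(0,h_k^{-1}h_ja,h_ja,c_k).
$$
Since $h_0=1$, we can apply every element of $H$ to the register $a$.

If $g\in H$ and $x_g\in\Gamma$, we can thus reach $a=a_*$, and then $x=\Phi(0,a_*,a_*,c_{15})\in\Gamma$. But Lemma 5 gives $\langle x|K_2|x\rangle=-\epsilon_0\|\Pi_*x\|^2<0$, contrary to Lemma 6. ∎

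### 3.3 Achievability for elements outside the subgroup

**Proposition 8.** *If $\epsilon=\max_k\epsilon_k$ is sufficiently small, there is a continuous admissible function $u$ such that $u(x_g)=0$ for every $g\notin H$.*

**Proof.** Throughout, constants $C$ do not depend on the $\epsilon_k$ or on the parameters $\kappa,\gamma$ introduced at the end.

**A weight on the data.** Choose a smooth function $\chi\ge0$ supported in $O$, with $\chi(a_*)>0$. Let $|h|$ denote word length in the generators of $H$, and define
$$
v(a)=\sum_{h\in H}\beta^{|h|}\chi(h^{-1}a).
$$
Composition with each $h_j^{\pm1}$ is a bounded operator on $C^2(\mathbb T^2)$, and at most $28^n$ elements have length $n$. So the series converges in $C^2$ for a small fixed $\beta>0$.

Rescale $\chi$ so that the Hessian of $v$ has norm at most 1. Since $v\ge0$, it follows that $|\nabla v|^2\le2v$, and so $\sqrt v$ is Lipschitz. Reindexing the sum and using (2.3) gives
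$$
\beta v\le v\circ h_j\le\beta^{-1}v,\qquad v(a_*)>0,\qquad v(ga_*)=0\ \text{ for }g\notin H. \tag{3.5}
$$

**Holomorphic coordinates.** The nearest-point retraction $R$ onto $M$ is real-analytic near $M$ in $\mathbb R^d$. Hence $R(z)$ and its angles $\varphi,a,b,c$ extend holomorphically to a neighborhood of $M$ in $\mathbb C^d$, with angles in $\mathbb C/\pi\mathbb Z$. Put
$$
\zeta(z)=\big(z-R(z),\ (I-P_1)(I-P_2)R(z)\big).
$$
The angles are even in $z$, and $\zeta$ is odd. All these functions are real at real points. The second component of $\zeta$ is, up to sign,
$$
\tfrac12\sin2\varphi\,(|01\rangle+|10\rangle)\otimes G(a,b,c). \tag{3.6}
$$
The real zero set of $\zeta$ is therefore $\Sigma=\Sigma_1\cup\Sigma_2$.

Let $\alpha$ be a smooth function of $\operatorname{Re}\varphi$ with values in $[0,1]$, equal to 1 near $0$ and to 0 near $\pi/2$. Write $p=\operatorname{Im}z$, and define
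$$
\begin{aligned}
W_+&=\alpha|\operatorname{Im}a|^2+(1-\alpha)|\operatorname{Im}b|^2+|\operatorname{Im}\zeta|^2,\\
W_-&=\alpha\,v(\operatorname{Re}a)+(1-\alpha)\,v(\operatorname{Re}b)+\tfrac12|\operatorname{Re}\zeta|^2,\\
W&=W_++W_-,\\
U&=W_+-W_-+\Lambda|p|^2W .
\end{aligned}
$$
The constant $\Lambda$ is chosen next. The function $U$ is even and $C^2$. By (3.5), $U(x_g)=0$ for $g\notin H$.

**Plurisubharmonicity near $\Sigma$.** Fix a unit vector in $\mathbb C^d$. Let $\partial$ be the holomorphic derivative along it, and let $\mathcal L=\partial\bar\partial$ be the Levi form in that direction. Set
$$
\Theta=\alpha|\partial a|^2+(1-\alpha)|\partial b|^2+|\partial\zeta|^2 .
$$
If $\alpha$ is treated as a constant, direct differentiation gives
$$
\mathcal LW_+=\tfrac12\Theta,\qquad|\mathcal LW_-|\le\tfrac14\Theta,\qquad|\partial W|\le C\sqrt{W\Theta}. \tag{3.7}
$$

We next bound the terms that contain derivatives of $\alpha$. A point of $\Sigma$ in the support of these derivatives lies in $\Sigma_2$ and has $\sin2\varphi\ne0$. By Lemma 5 and (3.6), near such a point $b-h_ja$ is a holomorphic linear combination of the components of $\zeta$, for some $j\le14$. Over $Y_{15}$ we take $j=0$. Thus
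$$
|b-h_ja|\le C|\zeta|,\qquad|\partial(b-h_ja)|\le C(|\partial\zeta|+|\zeta|).
$$

The map $h_j$ extends biholomorphically near $\mathbb T^2$ and preserves real points. Together with (3.5) and the Lipschitz property of $\sqrt v$, this shows that each of
$$
|\operatorname{Im}a|^2+v(\operatorname{Re}a),\qquad|\operatorname{Im}b|^2+v(\operatorname{Re}b)
$$
is at most $C$ times the other, plus $C|\zeta|^2$. Likewise, each of $|\partial a|^2$ and $|\partial b|^2$ is at most $C$ times the other, plus $C(|\partial\zeta|^2+|\zeta|^2)$.

One of $\alpha$ and $1-\alpha$ is at least $1/2$. By compactness, near $\Sigma$ and on the support of the derivatives of $\alpha$, we obtain
$$
|\operatorname{Im}a|^2+|\operatorname{Im}b|^2+v(\operatorname{Re}a)+v(\operatorname{Re}b)\le CW,\qquad|\partial a|^2+|\partial b|^2\le C(\Theta+W).
$$
The terms omitted from (3.7) are consequently $O(W+\sqrt{W\Theta})$. Everywhere near $\Sigma$, then,
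$$
\mathcal L(W_+\pm W_-)\ge\tfrac18\Theta-CW,\qquad|\partial W|\le C(W+\Theta).
$$

We also have $\mathcal L|p|^2=1/2$ and $\big|\partial|p|^2\big|\le|p|$. The product rule gives, for $|p|\le1$,
$$
\mathcal LU\ge\tfrac18\Theta+\big(\tfrac\Lambda2-C_1\big)W-C_1\Lambda|p|(W+\Theta),
$$
with $C_1$ independent of $\Lambda$. Fix $\Lambda=2C_1+1$. The right side is nonnegative when $C_1\Lambda|p|\le1/8$.

Choose $r_0>0$ so small that, within distance $2r_0$ of $\Sigma$, the function $U$ is psh, $|p|\le1$, and $\Lambda|p|^2\le1/2$. On that set,
$$
U\le2W_+-\tfrac12W_-,\qquad W_+\le C|p|^2. \tag{3.8}
$$

**Comparison with the two operators.** Let $\mathcal Q=\{z:\sum_kz_k^2=1\}$. On this quadric, $\|z\|^2=1+2|p|^2$. Let $\Omega$ be the set of points of $\mathcal Q$ at distance less than $r_0$ from $\Sigma$.

Fix $i$ and $z\in\Omega$. Since $A_i$ is antisymmetric, $z'=e^{\mathrm iA_i/2}z$ lies in $\mathcal Q$, and it is within $C\epsilon$ of $z$. Put
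$$
p'=\operatorname{Im}z',\qquad\delta=\operatorname{dist}(z',\Sigma_i),\qquad\Delta=|p'|^2+\|(I-P_i)z'\|^2 .
$$
In what follows, $\alpha$ and $W_\pm$ are evaluated at $z$, and $\epsilon$ is small.

We claim that
$$
|f(z)-f(z')|\le C\epsilon\delta \tag{3.9}
$$
holds for $f=\zeta$, for $f=a$ when $\alpha\ne0$, and for $f=b$ when $\alpha\ne1$. The function $z'\mapsto f(e^{-\mathrm iA_i/2}z')-f(z')$ has $C^1$ norm $O(\epsilon)$. This proves (3.9) when $\delta$ exceeds a small fixed threshold.

Below that threshold, let $x\in\Sigma_i$ be nearest to $z'$. In each of the stated cases, $f(e^{tA_i}x)$ is constant for real $t$. For $i=1$, this uses that $\alpha\ne0$ forces $\varphi(x)=0$, while $\alpha\ne1$ forces $\varphi(x)=\pi/2$. Analytic continuation to $t=-\mathrm i/2$ shows that the function above vanishes at $x$, and (3.9) follows.

Since $|\operatorname{Im}f(z')|\le C|p'|$, (3.9) gives
$$
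W_+\le C(|p'|^2+\epsilon^2\delta^2),\qquad|\zeta(z')|\le C\big(\sqrt{W_-}+|p'|+\epsilon\delta\big).
$$
Also $\operatorname{dist}(z',M)\le C(|p'|+|\zeta(z')|)$, so (3.1) gives $\delta\le C(\sqrt\Delta+|\zeta(z')|)$. After absorbing the term $C\epsilon\delta$, we find
$$
\delta^2\le C(\Delta+W_-). \tag{3.10}
$$
Substitution in (3.8) yields
$$
U(z)\le C\Delta-\tfrac14W_- . \tag{3.11}
$$

For $i=2$, we also need the estimate
$$
\|\Pi_*z'\|^2\le C(\delta^2+W_-). \tag{3.12}
$$
It is immediate when $\delta$ exceeds a fixed threshold. Otherwise, let $x\in\Sigma_2$ be nearest to $z'$. If $x$ lies over $Y\setminus Y_{15}$, then $\Pi_*x=0$ and $\|\Pi_*z'\|\le\delta$. If $x$ lies over $Y_{15}$, then $a(z)$ and $b(z)$ are both near $a_*$, so $W_-\ge v(a_*)/2>0$. This proves (3.12).

By (3.2),
$$
\|e^{K_i/2}z\|^2=1+2|p'|^2+\|(I-P_i)z'\|^2-(1-e^{-\epsilon_0})\|\Pi_*z'\|^2,
$$
where the last term is absent for $i=1$. By (3.10) and (3.12), this is at least $1+\Delta/2-C\epsilon W_-$. Since $\Delta$ and $W_-$ are bounded,
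$$
\ln\|e^{K_i/2}z\|\ge C^{-1}\Delta-C\epsilon W_- . \tag{3.13}
$$

**Extension to the whole space.** On $\overline\Omega$, we have $\ln\|z\|\ge|p|^2/2$. Using (3.8), fix $\kappa>0$ so small that
$$
\ln\|z\|-\kappa U\ge\tfrac14|p|^2+\tfrac\kappa2W_-\qquad\text{on }\overline\Omega , \tag{3.14}
$$
and so small that $\kappa$ times the coefficient of $\Delta$ in (3.11) is at most its coefficient in (3.13).

The right side of (3.14) can vanish only on $\Sigma$. Hence there is $\gamma>0$ with $\kappa U<\ln\|z\|-\gamma$ on the boundary of $\Omega$ in $\mathcal Q$. Define
$$
u(\lambda z)=\ln|\lambda|+\max\{\kappa U(z),\ \ln\|z\|-\gamma\}\qquad(\lambda\ne0,\ z\in\Omega),
$$
and put $u(x)=\ln\|x\|-\gamma$ at all other points.

The map $(\lambda,z)\mapsto\lambda z$ is locally biholomorphic and identifies only $(\lambda,z)$ with $(-\lambda,-z)$. Since $U$ is even, $u$ is well defined. The two formulas agree near the boundary of the cone over $\Omega$, so $u$ is continuous, log-homogeneous, and psh. It vanishes at $x_g$ for every $g\notin H$, and $u(x)\le\ln\|x\|$ by (3.14).

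The function $u$ does not depend on the $\epsilon_k$. Finally, take $\epsilon$ so small that $K_i\ge-2\gamma I$ and that $C\epsilon\le\kappa/4$ in (3.13). The first condition gives $\ln\|x\|-\gamma\le\ln\|e^{K_i/2}x\|$ everywhere. The second, with (3.11), gives $\kappa U(z)\le\ln\|e^{K_i/2}z\|$ on $\Omega$. Thus $u$ is admissible. ∎

### 3.4 Proof of Theorem 4

Fix the primes $m_k$ large enough that Proposition 8 applies and $0.4I\le B_i\le1.25I$. This choice does not depend on $g$. On $\mathbb C^d\oplus\mathbb C^d$, define
$$
\sigma_i=2^{-23}\Big[B_i\oplus\big(2-d^{-1}\operatorname{Tr}\{B_i\}\big)I\Big],\qquad\psi_g=|x_g\rangle\langle x_g|\oplus0 . \tag{3.15}
$$
The $\sigma_i$ are full-rank states with entries in $\mathbb Q(\mathrm i)$, and (3.3) gives $D(\psi_g\|\sigma_i)=23$.

If $g\notin H$, Propositions 8 and 2 supply tests on $(\mathbb C^d)^{\otimes n}$. Extending them by zero proves (a).

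If $g\in H$, define $\tau$ by $2^{-\tau}=e^{u_*(x_g)}$. It is positive by Proposition 7. Let $T$ satisfy the hypothesis of (b), and let $T_0$ be its compression to the $n$th tensor power of the first summand. Then $\operatorname{Tr}\{T_0B_i^{\otimes n}\}\le2^{n\tau}$, so (2.2) bounds the acceptance probability by $2^{-2n\tau}2^{n\tau}$. This proves (b).

An algorithm for attainment would decide membership in $H$, contradicting Lemma 3. ∎

### 3.5 Consequences for finite-letter formulas

An expansion of the real field is *o-minimal* if every subset of $\mathbb R$ definable in it, with arbitrary real constants, is a finite union of points and intervals. The real field with the exponential and all restricted analytic functions is o-minimal [DM94].

This structure defines every finite expression built from matrices of fixed size by algebraic operations, eigenvalues, logarithms, real powers, and suprema, infima, or limits over finitely many real variables. In particular, it covers von Neumann and Rényi quantities on any fixed number of copies, optimized over auxiliary systems of bounded dimension. It need not cover integrals, regularizations, or optimizations over function spaces.

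Following [FMVW25], for a finite set $\mathcal R$ of positive operators, let $\mathcal C(\mathcal R)$ be the set of $X\ge0$ such that
$$
\operatorname{Tr}\{TX^{\otimes n}\}\le\max_{B\in\mathcal R}\operatorname{Tr}\{TB^{\otimes n}\}\qquad\text{for all }n\text{ and all tests }T .
$$

**Corollary 9.** *For the operators constructed above, neither the function $\rho\mapsto S(\rho\|\sigma_1,\sigma_2)$ nor the set $\mathcal C(\{I,B_1,B_2\})$ is definable in any o-minimal expansion of the real field.*

**Proof.** For real $t$, let $\psi(t)$ be the pure state of $\Phi(0,a,a,c_0)$, where $a=(\pi/4,\arctan t)$. Its entries are rational functions of $t$. If $w\in F$ sends the slope 1 to a finite slope $w(1)$, then $\psi(w(1))=\psi_{(1,w)}$. By Theorem 4, this state has exponent 23 exactly when $w\notin N$.

We show that both kinds of slope occur arbitrarily far to the right. Undecidability implies that $N$ is neither trivial nor all of $F$. Choose a generator $s_l\notin N$. For every $k$, one of $s_1^k$ and $s_1^ks_l$ lies outside $N$, and both send 1 to $4k+O(1)$.

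Next, some $w\in N$ has $w(\infty)\ne\infty$. Otherwise normality would make $N$ fix the infinite orbit of $\infty$ pointwise, and hence act trivially, contrary to (2.3). The elements $s_1^kws_1^{-k}\in N$ send 1 to $4k+w(1-4k)$, which tends to $+\infty$.

No finite union of points and intervals separates these two kinds of slope. This proves the first assertion.

For the second, it suffices to show that $g\in H$ exactly when $\lambda|x_g\rangle\langle x_g|\in\mathcal C(\{I,B_1,B_2\})$ for some $\lambda>1$. If $g\in H$, then (2.2) and $\|T\|\le\operatorname{Tr}\{T\}$ allow $\lambda=e^{-2u_*(x_g)}$. If $g\notin H$, the tests of Proposition 2 force $\lambda\le2^\delta$ for every $\delta>0$. ∎

## 4 Joint typicality tests for multiple-access channels

Consider a channel $(x,y)\mapsto\rho_{xy}$ whose two classical inputs are independent with distribution $\nu$, and set
$$
\omega_{XYC}=\sum_{x,y}\nu(x)\nu(y)\,|xy\rangle\langle xy|\otimes\rho_{xy}.
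$$
The three ways of misidentifying a message pair correspond to the alternatives
$$
\omega_1=\omega_Y\otimes\omega_{XC},\qquad\omega_2=\omega_X\otimes\omega_{YC},\qquad\omega_3=\omega_{XY}\otimes\omega_C .
$$
Their relative entropies $I_j=D(\omega\|\omega_j)$ are $I(Y;XC)$, $I(X;YC)$, and $I(XY;C)$.

We say that $\omega$ *has a joint typicality test* if, for every $\delta>0$, there are tests $T_n$ with
$$
\operatorname{Tr}\{T_n\omega^{\otimes n}\}\to1,\qquad\operatorname{Tr}\{T_n\omega_j^{\otimes n}\}\le2^{-n(I_j-\delta)}\quad(j=1,2,3;\ n\text{ large}).
$$
For a classical channel, the jointly typical set is such a test.

This property is an instance of [QWW18, Question 19] for the operators used there in simultaneous decoding, namely $2^{R_Y}\omega_1$, $2^{R_X}\omega_2$, and $2^{R_X+R_Y}\omega_3$. At the rates $R_X=I(X;C)$ and $R_Y=I(Y;C)$, all three relative entropies from $\omega$ equal $I(X;Y|C)$. Attaining their minimum is then the same as having a joint typicality test.

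**Theorem 10.** *There is a fixed rational distribution $\nu$ on $\{0,1,2\}$ for which the following problem is undecidable: given a channel with two ternary inputs and 23-qubit output states with entries in $\mathbb Q(\mathrm i)$, decide whether $\omega$ has a joint typicality test. This remains true under the condition $I(X;Y|C)>0$.*

**Proof.** We compute from $g$ a channel that has such a test exactly when $g\notin H$.

**The channel.** Let $\mu=2^{-23}I$, $t=2^{-26}$, and $\nu=(t,t,1-2t)$. By (3.15), $0.4\mu\le\sigma_i\le1.6\mu$. Let $\eta$ be a computational basis state in the second summand of (3.15), so that it is a common eigenstate of $\sigma_1$ and $\sigma_2$.

We prescribe the row and column averages of the table $(\rho_{xy})$ to be
$$
(\rho_{0\bullet},\rho_{1\bullet},\rho_{2\bullet})=(\sigma_1,2\mu-\sigma_1,\mu),\qquad(\rho_{\bullet0},\rho_{\bullet1},\rho_{\bullet2})=(\sigma_2,2\mu-\sigma_2,\mu).
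$$
Set $\rho_{00}=\psi_g$ and $\rho_{01}=\rho_{10}=\rho_{11}=\eta$, and then
$$
\rho_{2y}=\frac{\rho_{\bullet y}-t\rho_{0y}-t\rho_{1y}}{1-2t}\quad(y=0,1),\qquad
\rho_{x2}=\frac{\rho_{x\bullet}-t\rho_{x0}-t\rho_{x1}}{1-2t}\quad(x=0,1,2).
$$
These are states because $2tI=\mu/4$. The three rows and the first two columns have the prescribed averages. The overall average is $\mu$, so the last column has average $\mu$ as well. Conditioned on $(x,y)$, the three alternatives are therefore $\rho_{x\bullet}$, $\rho_{\bullet y}$, and $\mu$.

To check that $I(X;Y|C)>0$, write $I(X;Y|C)=I_1+I_2-I_3=D(\omega\|\omega')$, where $\omega'$ has blocks
$$
\nu(x)\nu(y)\,2^{23}\exp(\ln\rho_{x\bullet}+\ln\rho_{\bullet y}).
$$
The Golden–Thompson inequality gives $\operatorname{Tr}\{\omega'\}\le1$. Also $\omega'\ne\omega$, since only $\omega'$ has full rank. Hence $D(\omega\|\omega')>0$.

**The eight auxiliary entries.** Fix $(x,y)\ne(0,0)$. Write $\rho=\rho_{xy}$, call its three alternatives $\theta_j$, and put $D_j=D(\rho\|\theta_j)$.

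For each $\delta>0$, there are projectors $Q_k$ with $\operatorname{Tr}\{Q_k\rho^{\otimes k}\}\to1$ that commute with every $\theta_j^{\otimes k}$, and on whose range the eigenvalues of $\theta_j^{\otimes k}$ lie between $2^{k(\operatorname{Tr}\{\rho\log_2\theta_j\}\pm\delta/2)}$. If $x,y\le1$, take $Q_k=\eta^{\otimes k}$. Otherwise two of the alternatives equal $\mu$, and we take the corresponding spectral projector of the remaining one. This is the relative typical projector used in [QWW18], and its acceptance probability tends to 1 by the law of large numbers.

Let $V_k$ be the $\delta/2$-typical projector of $\rho^{\otimes k}$, and put $E_k=Q_kV_kQ_k$ and $\tilde\rho_k=Q_kV_k\rho^{\otimes k}V_kQ_k$. Gentle measurement gives $\operatorname{Tr}\{E_k\rho^{\otimes k}\}\to1$ and $\|\tilde\rho_k-\rho^{\otimes k}\|_1\to0$. The eigenvalue bounds give, for all three $j$,
$$
\operatorname{Tr}\{E_k\theta_j^{\otimes k}\}\le2^{-k(D_j-\delta)},\qquad\tilde\rho_k\le2^{k(D_j+\delta)}\theta_j^{\otimes k}. \tag{4.1}
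$$

Take $\delta<t^2/2$. Call an input string *typical* if every pair count $n_{xy}$ is within $\delta n$ of $n\nu(x)\nu(y)$.

**Achievability.** Suppose that $g\notin H$. The tests for $\psi_g$ from Theorem 4(a) have bounded trace, so they approach the exponent 23 against $\mu$ as well as against $\sigma_1$ and $\sigma_2$.

Read the classical inputs and reject atypical strings. On a typical string, apply one of these tests to the positions labelled $(0,0)$, and apply $E_{n_{xy}}$ to each other group of positions. Accept if all nine tests accept. The Type I error tends to zero, and the Type II errors are at most $2^{-n(I_j-O(\delta))}$. Thus $\omega$ has a joint typicality test.

**Converse.** Suppose that $\omega$ has a joint typicality test. By Markov's inequality, for large $n$ there is a typical input string on which the conditional test accepts the true output with probability at least $1/2$ and has Type II errors at most $4\cdot2^{-n(I_j-\delta)}$ for $j=1,2$.

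Insert the subnormalized states $\tilde\rho_{n_{xy}}$ into the eight auxiliary groups of this conditional test. The result is a test $T'$ on $k=n_{00}\ge nt^2/2$ copies. For large $n$, (4.1) gives
$$
\operatorname{Tr}\{T'\psi_g^{\otimes k}\}\ge\tfrac14,\qquad\operatorname{Tr}\{T'\sigma_j^{\otimes k}\}\le2^{-23k+O(\delta)n}\quad(j=1,2).
$$
Since $\delta$ is arbitrarily small, Theorem 4(b) excludes $g\in H$. ∎

Theorem 10 is consistent with the simultaneous decoding theorems of [Sen21, Wil26]. They do not require one test that attains all three exponents against the unmodified marginals.

## 5 Conclusion

We have shown that it is undecidable whether a pure state can be tested against two i.i.d. alternatives at the smaller of the two relative entropies, even when the alternatives are fixed and have full rank. For the same alternatives, the optimal exponent has no finite-letter formula in the o-minimal sense. The existence of a joint typicality test for a two-sender multiple-access channel is also undecidable. Checkable sufficient conditions, such as commutativity, therefore cannot be extended to a checkable characterization.

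Several questions remain. Our null states are not of full rank, and we have not tried to minimize the dimension. The gap $\tau(g)$ depends on $g$, and we have proved no hardness of approximating the exponent. Finally, the construction does not settle whether it is decidable that a given instance attains the smallest pairwise Chernoff distance, the symmetric problem also considered in [QWW18].

## Appendix A. Proof of Proposition 2

Lemma 1 supplies a vector with a small overlap with $x^{\otimes n}$, and a polynomial filter of low degree amplifies that overlap. The filter is a standard small-error approximation to the OR function [KLS96, BCWZ99]. For a related use of low-degree filters to control locality, see [KAAV17].

**A vector with small overlap.** Fix a small $\gamma>0$. Lemma 1 gives a homogeneous polynomial $f$ of degree $m$ with $|f|\le e^{mu}$ and $|f(x)|\ge e^{-m\gamma}$. For $n$ divisible by $m$, let $w$ be the symmetric tensor with $\langle w|z^{\otimes n}\rangle=f(z)^{n/m}$.

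Every symmetric tensor $w'$ satisfies
$$
\|w'\|^2=\binom{n+d-1}{n}\int|\langle w'|z^{\otimes n}\rangle|^2\,dz ,
$$
where $dz$ is the uniform probability measure on the unit sphere. Admissibility gives $|f(z)|\le1$ and $|f(B_i^{1/2}z)|\le1$ on that sphere. Therefore
$$
\|w\|^2\le(n+1)^d,\qquad\|(B_i^{1/2})^{\otimes n}w\|^2\le(n+1)^d,\qquad|\langle x^{\otimes n}|w\rangle|\ge e^{-\gamma n}. \tag{A.1}
$$

**The filter.** Let $L=\lceil\gamma n\rceil$ and $L'=\lceil\gamma^{1/3}n\rceil$, and let $\mathsf T$ be the Chebyshev polynomial of degree $L'$. Define
$$
q(s)=\frac{\mathsf T(1+(L-s)/n)}{\mathsf T(1+L/n)}\prod_{l=1}^L\Big(1-\frac sl\Big).
$$
Then $q(0)=1$ and $q(1)=\dots=q(L)=0$. For integers $L<s\le n$,
$$
|q(s)|\le2\,(en/L)^L\,(1+\sqrt{2\gamma})^{-L'}\le e^{-2\gamma n}.
$$
The last inequality holds for small $\gamma$ and large $n$, because $\gamma^{5/6}$ dominates $\gamma\ln(e/\gamma)$.

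Let $\hat N$ be the sum of $I-|x\rangle\langle x|$ over the $n$ copies. Its spectrum is contained in $\{0,\dots,n\}$, and its kernel is spanned by $x^{\otimes n}$. Thus $\|q(\hat N)\|\le1$. By (A.1),
$$
\phi=\frac{q(\hat N)w}{\langle x^{\otimes n}|w\rangle}
$$
equals $x^{\otimes n}$ plus an orthogonal vector of norm at most $(n+1)^{d/2}e^{-\gamma n}$. The projector $T_n$ onto $\phi$ therefore accepts $x^{\otimes n}$ with probability tending to 1.

**Type II errors.** Let $\hat K$ be the sum of $K_i$ over the copies. It has at most $(n+1)^d$ distinct eigenvalues. The operator $q(\hat N)$ is a sum of terms that each act on at most $L+L'$ copies. Its blocks between eigenspaces of $\hat K$ vanish when the eigenvalues differ by more than $2\|K_i\|(L+L')$, and every block has norm at most 1. Hence
$$
\|e^{-\hat K/2}q(\hat N)e^{\hat K/2}\|\le(n+1)^{2d}e^{\|K_i\|(L+L')}.
$$
Together with (A.1) and $\|\phi\|\ge1$, this gives
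$$
\operatorname{Tr}\{T_nB_i^{\otimes n}\}\le(n+1)^{5d}\exp\big(2\gamma n+2\|K_i\|(L+L')\big).
$$
For sufficiently small $\gamma$ and large $n$, the right side is at most $2^{n\delta/2}$.

For other block lengths, use the identity on the fewer than $m$ remaining copies. This changes the traces by bounded factors and leaves the acceptance probability unchanged. ∎

## References

- [BBH21] M. Berta, F. G. S. L. Brandão, and C. Hirche. On composite quantum hypothesis testing. *Commun. Math. Phys.* 385, 55 (2021).
- [BCWZ99] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *Proc. FOCS* (1999).
- [BHOS15] F. G. S. L. Brandão, A. W. Harrow, J. Oppenheim, and S. Strelchuk. Quantum conditional mutual information, reconstructed states, and state redistribution. *Phys. Rev. Lett.* 115, 050501 (2015).
- [BJKP05] V. D. Blondel, E. Jeandel, P. Koiran, and N. Portier. Decidable and undecidable problems about quantum automata. *SIAM J. Comput.* 34, 1464 (2005).
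- [Bor69] V. V. Borisov. Simple examples of groups with unsolvable word problem. *Math. Notes* 6, 768 (1969).
- [BRT25] S. Beigi, R. Rubboli, and M. Tomamichel. Additivity of quantum relative entropies as a single-copy criterion. arXiv:2507.05696.
- [Col26] B. Collins. The failure of simultaneous quantum typicality. arXiv:2609.25726.
- [DM94] L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 19 (1994).
- [FMVW25] P. E. Frenkel, M. Mosonyi, P. Vrana, and M. Weiner. Error bounds for composite quantum hypothesis testing and a new characterization of the weighted Kubo–Ando geometric means. arXiv:2503.13379.
- [HNN49] G. Higman, B. H. Neumann, and H. Neumann. Embedding theorems for groups. *J. London Math. Soc.* 24, 247 (1949).
- [HP91] F. Hiai and D. Petz. The proper formula for relative entropy and its asymptotics in quantum probability. *Commun. Math. Phys.* 143, 99 (1991).
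- [HW68] L. Hörmander and J. Wermer. Uniform approximation on compact sets in $\mathbb C^n$. *Math. Scand.* 23, 5 (1968).
- [KAAV17] T. Kuwahara, I. Arad, L. Amico, and V. Vedral. Local reversibility and entanglement structure of many-body ground states. *Quantum Sci. Technol.* 2, 015005 (2017).
- [Kli91] M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.
- [KLS96] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica* 16, 465 (1996).
- [Lam25] L. Lami. Generalised quantum Sanov theorem revisited. arXiv:2510.06340.
- [Mih58] K. A. Mihailova. The occurrence problem for direct products of groups. *Dokl. Akad. Nauk SSSR* 119, 1103 (1958).
- [MSW22] M. Mosonyi, Z. Szilágyi, and M. Weiner. On the error exponents of binary state discrimination with composite hypotheses. *IEEE Trans. Inf. Theory* 68, 1032 (2022).
- [ON00] T. Ogawa and H. Nagaoka. Strong converse and Stein's lemma in quantum hypothesis testing. *IEEE Trans. Inf. Theory* 46, 2428 (2000).
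- [QWW18] H. Qi, Q. Wang, and M. M. Wilde. Applications of position-based coding to classical communication over quantum channels. *J. Phys. A* 51, 444002 (2018). arXiv:1704.01361.
- [Sen21] P. Sen. Unions, intersections and a one-shot quantum joint typicality lemma. *Sādhanā* 46 (2021).
- [Wil26] M. M. Wilde. Quantum simultaneous decoding via pretty-good measurements of tilted states. arXiv:2610.15955.
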